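\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.3cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\G}{\mathscr{G}_\lambda}
\newcommand{\LL}{L^2(\Omega)}

\title{An elementary proof of rapid stabilization\\ for the heat equation with bounded localized disturbance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the heat equation on a smooth bounded domain, with a control and an unknown disturbance acting on the same open subset. Calle, Guzm\'an and Parada showed that, if an $L^2$ bound for the disturbance is known, a multivalued feedback gives a well-posed closed loop with any prescribed exponential decay rate. We give a short proof of this result without monotone operators or any approximation procedure. Our feedback is locally Lipschitz except at the zero state, and there the decay estimate itself gives uniqueness. The contraction principle does the rest. As in the original proof, the decay estimate has a constant factor depending on the rate. The original statement omits this factor. We show that it can be omitted for rates below an explicit threshold and cannot be omitted above it.
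\end{abstract}

\section{Introduction}

Rapid stabilization asks for a feedback that makes the state of a system decay at an exponential rate chosen in advance. If an unknown disturbance is added to the control, such a feedback has to be singular at the equilibrium. Solving the closed-loop equation can then take more work than estimating its solutions.

For the multidimensional heat equation with internal control and no disturbance, Xiang \cite{X} obtained rapid stabilization with a Lyapunov function that gives a large weight to the low frequencies. In the presence of a disturbance, Zheng and Li \cite{ZL} obtained asymptotic stability by active disturbance rejection. Calle, Guzm\'an and Parada \cite{CGP} reached every exponential rate by adding a term $-D\operatorname{sign}\sigma(y)$ to Xiang's feedback. Here $D$ bounds the disturbance and $\sigma(y)$ is a weighted version of the state, restricted to the control region. Terms of this type go back to min-max and unit control \cite{G,OU}.

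The law of \cite{CGP} is multivalued on the whole kernel of $\sigma$, and most of that proof concerns well-posedness. The closed-loop operator is shown to be monotone for an adapted inner product. Its maximality is obtained from a Yosida regularization, the Lax--Milgram theorem, elliptic estimates, Schauder's theorem and a passage to the limit. The generation theorem for maximal monotone operators and a density argument then give the solution. The later extension to the Stokes and Navier--Stokes systems \cite{CGPP} also rests on maximal monotonicity, as do the abstract results of Labbadi, Roman and Chitour \cite{LRC}. One can shorten a proof of maximality by quoting a theorem on sums of monotone operators, as in \cite{LRC}, but the nonlinear theory is still needed.

This paper proves the stabilization theorem of \cite{CGP} without that theory. We replace the sign term by
\begin{equation}\label{idea}
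-\frac{D^2\,\sigma(y)}{D\|\sigma(y)\|+\varepsilon\|y\|^2}.
\end{equation}
This costs at most $\varepsilon$ in the decay rate, which is harmless because the rate is at our disposal. In exchange, the only singular state is $y=0$. From any other state the equation is solved locally by Picard iteration. From $y=0$, the decay estimate leaves only the zero solution. We also take the linear part of the feedback proportional to $\sigma(y)$, which reduces the Lyapunov computation to one use of Young's inequality. The tools needed are the eigenfunction expansion, the analyticity of harmonic functions and Banach's fixed point theorem.

The Lyapunov function is Xiang's, and the variable $\sigma(y)$ is taken from \cite{CGP}. Smoothing a sign feedback in a boundary layer is classical for ordinary differential equations. See Corless and Leitmann \cite{CL} for a layer of fixed width, Qu and Dawson \cite{QD} for continuous laws giving exponential convergence, and Chen, Hwang and Tomizuka \cite{CHT} for a width tied to the norm of the state. Levant's quasi-continuous controllers \cite{L} are likewise discontinuous only on the target set. Formula \eqref{idea} belongs to this family. Our contribution is to use it to remove the well-posedness difficulty in \cite{CGP}.

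Section \ref{S2} states the theorem and explains a necessary correction to its formulation in \cite{CGP}. The complete proof is in Sections \ref{S3}--\ref{S5}, and Section \ref{S6} contains some comments. The two appendices are not used in that proof. They treat the constant in the decay estimate and the notion of solution.

\section{Problem Statement}\label{S2}

Let $\Omega\subset\mathbb{R}^n$ be bounded, open and connected, with smooth boundary. Let $\omega\subset\Omega$ be open and nonempty, with characteristic function $\chi_\omega$. We study
\begin{equation}\label{P}\tag{P}
\begin{cases}
y_t-\Delta y=\chi_\omega(u+d) & \text{in }(0,\infty)\times\Omega,\\
y=0 & \text{on }(0,\infty)\times\partial\Omega,\\
y(0)=y_0 & \text{in }\Omega,
\end{cases}
\end{equation}
where $u$ is the control. A number $D>0$ is given, and all that is known about the disturbance is the following.
\begin{itemize}
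\item[\textbf{(A)}] $d:(0,\infty)\to\LL$ is measurable and $\|d(t)\|\le D$ for almost every $t$.
\end{itemize}
Here $\|\cdot\|$ and $(\cdot,\cdot)$ are the norm and inner product of the real space $\LL$. Let $(e_i)_{i\ge1}$ be an orthonormal basis of Dirichlet eigenfunctions of $-\Delta$, with eigenvalues $0<\tau_1\le\tau_2\le\cdots\to\infty$, and write $v_i=(v,e_i)$. Recall that $v\in H_0^1(\Omega)$ exactly when $\sum\tau_iv_i^2$ is finite, and that this sum then equals $\|\nabla v\|^2$. The heat semigroup $S(t)v=\sum e^{-\tau_it}v_ie_i$ is strongly continuous and has norm at most $1$.

A feedback law $\mathscr G$ assigns a subset of $\LL$ to each state in $\LL$. We identify a singleton with its element.

\begin{defi}\label{def}
Let $I\subset[0,\infty)$ be an interval containing $0$. A \emph{weak solution} on $I$ of \eqref{P} with feedback $\mathscr G$ is a function $y\in C(I;\LL)$ such that
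\begin{equation}\label{duhamel}
y(t)=S(t)y_0+\int_0^tS(t-s)\chi_\omega\big(u(s)+d(s)\big)\,ds,\qquad t\in I,
\end{equation}
for some $u\in L^2_{\rm loc}(I;\LL)$ with $u(t)\in\mathscr G(y(t))$ for almost every $t$.
\end{defi}

In \cite{CGP}, weak solutions are defined as limits of strong ones. For our feedback the two definitions agree (Appendix \ref{AB}).

\begin{thm}\label{main}
Let $\lambda>0$ and $D>0$. There exist a feedback law $\G$, single-valued and locally Lipschitz on $\LL\setminus\{0\}$, and a constant $M_\lambda\ge1$, depending only on $\Omega$, $\omega$ and $\lambda$, with the following property. For every $y_0\in\LL$ and every $d$ satisfying {\rm(A)}, problem \eqref{P} with feedback $\G$ has a unique weak solution $y\in C([0,\infty);\LL)$, and
\begin{equation}\label{decay}
\|y(t)\|\le M_\lambda e^{-\lambda t}\|y_0\|,\qquad t\ge0.
\end{equation}
\end{thm}

\begin{rem}
The additional hypothesis $d\in L^1(0,\infty;\LL)$ of \cite{CGP} is not needed. It is also absent from \cite{CGPP}.
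\end{rem}

\begin{rem}\label{zero}
No law with this property can be single-valued at the origin. Indeed, for $y_0=0$, estimate \eqref{decay} forces $y\equiv0$, so that $u=-d$ on $\omega$ whatever the disturbance is. At the origin our law takes the same value as that of \cite{CGP}, namely the closed ball of radius $D$.
\end{rem}

Theorem 2.1 of \cite{CGP} is printed with $M_\lambda=1$. The computation in \cite[Section 4.2]{CGP}, carried out for the rate $\lambda$, actually gives \eqref{decay} with $M_\lambda=c^{-1}$, where $c\le1$ is the constant in \eqref{spec} below. Our proof gives $M_\lambda=c^{-1/2}$, so it recovers that estimate in full. The printed version is false in general. To say when it holds, set
\[
\lambda_*=\inf\big\{\|\nabla v\|^2:\ v\in H_0^1(\Omega),\ \|v\|=1,\ \chi_\omega v=0\big\},\qquad \inf\emptyset=\infty.
\]
This number is finite whenever $\omega$ is not dense in $\Omega$. The next result is proved in Appendix \ref{AA}.

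\begin{prop}\label{const}
\leavevmode
\begin{enumerate}
\item[\rm(i)] If $\lambda<\lambda_*$, Theorem \ref{main} holds with $M_\lambda=1$.
\item[\rm(ii)] If $\lambda>\lambda_*$, there is $y_0\in\LL$ such that \eqref{decay} with $M_\lambda=1$ fails for all $u,d\in L^2_{\rm loc}([0,\infty);\LL)$.
\item[\rm(iii)] If $\omega$ is not dense in $\Omega$, there is $\kappa=\kappa(\Omega,\omega)>0$ such that any constant for which Theorem \ref{main} holds satisfies $M_\lambda\ge\kappa\lambda$.
\end{enumerate}
\end{prop}

\section{Spectral Inequality}\label{S3}

Fix $\lambda>0$. Let $N\ge0$ be the number of indices $i$ with $\tau_i\le2\lambda$, so that $\tau_{N+1}>2\lambda$. Let $P_N$ be the orthogonal projection onto $E_N=\operatorname{span}\{e_1,\dots,e_N\}$, and let $P_N^\perp=\mathrm{Id}-P_N$. We need only the following well-known qualitative fact.

\begin{prop}
There is $c\in(0,1]$ such that
\begin{equation}\label{spec}
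c\|p\|^2\le\|\chi_\omega p\|^2,\qquad p\in E_N.
\end{equation}
\end{prop}

\begin{proof}
Let $p\in E_N$. The function $\sum_{i\le N}p_i\exp(\sqrt{\tau_i}\,s)\,e_i(x)$ is harmonic in $(x,s)\in\Omega\times\mathbb{R}$, hence real analytic. Taking $s=0$ shows that $p$ is real analytic. Since $\Omega$ is connected, $\chi_\omega p=0$ implies $p=0$. Thus $p\mapsto\|\chi_\omega p\|$ is a norm on the finite-dimensional space $E_N$, and so it is equivalent to $\|\cdot\|$.
\end{proof}

\section{Feedback Design}\label{S4}

Let $\mu=1/c\ge1$. Following \cite{X,CGP}, define for $y\in\LL$
\[
V(y)=\mu\|P_Ny\|^2+\|P_N^\perp y\|^2,\qquad
\sigma(y)=\chi_\omega\big(\mu P_Ny+P_N^\perp y\big).
\]
Then $\|y\|^2\le V(y)\le\mu\|y\|^2$, and $\sigma$ is linear with $\|\sigma(y)\|\le\mu\|y\|$. The control will be a sum $\tilde u+\hat u$, in which $\tilde u$ sets the decay rate and $\hat u$ opposes the disturbance.

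\subsection{Design of \texorpdfstring{$\tilde u$}{the linear term}}

We take $\tilde u(y)=-\gamma\sigma(y)$, with the gain $\gamma$ given by the next lemma.

\begin{lem}\label{coer}
There are $\varepsilon,\gamma>0$ such that
\begin{equation}\label{key}
(\lambda+\varepsilon)V(y)\le\|\nabla y\|^2+\gamma\|\sigma(y)\|^2,\qquad y\in H_0^1(\Omega).
\end{equation}
\end{lem}

\begin{proof}
Since $\tau_{N+1}>2\lambda$, we can choose $\varepsilon>0$ with $(2+\varepsilon)(\lambda+\varepsilon)\le\tau_{N+1}$. Write $p=P_Ny$ and $q=P_N^\perp y$. By \eqref{spec} and Young's inequality,
\[
V(y)=c\|\mu p\|^2+\|q\|^2\le\|\sigma(y)-\chi_\omega q\|^2+\|q\|^2
\le(1+\varepsilon^{-1})\|\sigma(y)\|^2+(2+\varepsilon)\|q\|^2.
\]
Multiply by $\lambda+\varepsilon$ and use $\tau_{N+1}\|q\|^2\le\|\nabla y\|^2$. This gives \eqref{key} with $\gamma=(\lambda+\varepsilon)(1+\varepsilon^{-1})$.
\end{proof}

From now on we use only \eqref{key} and the fact that $\mu\ge1$.

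\subsection{Design of \texorpdfstring{$\hat u$}{the nonlinear term}}

For $y\ne0$ let
\[
\hat u(y)=-\frac{D^2\,\sigma(y)}{D\|\sigma(y)\|+\varepsilon\|y\|^2}.
\]
Clearly $\|\hat u(y)\|\le D$. Put $a=D\|\sigma(y)\|$ and $b=\varepsilon\|y\|^2$. For every $w\in\LL$ with $\|w\|\le D$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{reject}
\big(\hat u(y)+w,\sigma(y)\big)\le-\frac{a^2}{a+b}+a=\frac{ab}{a+b}\le b\le\varepsilon V(y).
\end{equation}

\subsection{Feedback law}

Define
\begin{equation}\label{law}
\G(y)=\tilde u(y)+\hat u(y)\quad\text{if }y\ne0,\qquad
\G(0)=\{v\in\LL:\|v\|\le D\}.
\end{equation}
This law has three properties.
\begin{itemize}
\item[(G1)] If $u\in\G(y)$, then $\|u\|\le\gamma\mu\|y\|+D$.
\item[(G2)] If $u\in\G(y)$ and $\|w\|\le D$, then $(u+w,\sigma(y))\le-\gamma\|\sigma(y)\|^2+\varepsilon V(y)$.
\item[(G3)] $\G$ is Lipschitz on $\{r\le\|y\|\le R\}$ whenever $0<r<R<\infty$.
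\end{itemize}
Property (G1) is immediate. Property (G2) follows from \eqref{reject} if $y\neq0$, and reads $0\le0$ if $y=0$. For (G3), the numerator and denominator of $\hat u$ are bounded and Lipschitz on the given set, and the denominator is at least $\varepsilon r^2$.

\begin{prop}\label{apriori}
Assume {\rm(A)}. Every weak solution of \eqref{P} with feedback $\G$ on an interval $I$ satisfies
\[
\|y(t)\|\le\sqrt\mu\,e^{-\lambda t}\|y_0\|,\qquad t\in I.
\]
\end{prop}

\begin{proof}
Let $f=\chi_\omega(u+d)$. By \eqref{duhamel}, each coefficient $y_i$ is locally absolutely continuous and $y_i'+\tau_iy_i=f_i$. Multiplying by $y_i$, integrating and summing over $i$, we get the usual energy identity
\[
\frac12\|y(t)\|^2+\int_0^t\sum_i\tau_iy_i^2\,ds=\frac12\|y_0\|^2+\int_0^t(f,y)\,ds.
\]
In particular, $y(t)\in H_0^1(\Omega)$ for almost every $t$, and $V(y)=\|y\|^2+(\mu-1)\sum_{i\le N}y_i^2$ is locally absolutely continuous on $I$. Since $y_iy_i'\le f_iy_i$, we have almost everywhere
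\begin{align*}
\frac12\frac{d}{dt}V(y)
&\le-\|\nabla y\|^2+\big(f,\,y+(\mu-1)P_Ny\big)
=-\|\nabla y\|^2+\big(u+d,\sigma(y)\big)\\
&\le-\|\nabla y\|^2-\gamma\|\sigma(y)\|^2+\varepsilon V(y)\le-\lambda V(y),
\end{align*}
where the second line uses (G2) and then \eqref{key}. Hence $\|y(t)\|^2\le V(y(t))\le e^{-2\lambda t}V(y_0)\le\mu e^{-2\lambda t}\|y_0\|^2$.
\end{proof}

\section{Well-Posedness}\label{S5}

In this section, a solution means a weak solution of \eqref{P} with the feedback \eqref{law}.

\begin{prop}\label{local}
Assume {\rm(A)} and let $y_0\in\LL$. There is a solution on $[0,h]$ for some $h>0$, and any two solutions starting from $y_0$ agree near $t=0$.
\end{prop}

\begin{proof}
If $y_0=0$, then $y\equiv0$ is a solution, because $-d(t)\in\G(0)$ for almost every $t$. By Proposition \ref{apriori} there is no other.

If $y_0\ne0$, let $K$ be the closed ball of center $y_0$ and radius $\|y_0\|/2$. By (G1) and (G3), on $K$ the law $\G$ is single-valued, bounded by some $B$, and Lipschitz with some constant $L$. For $y\in C([0,h];K)$, let $\Gamma y$ be the right-hand side of \eqref{duhamel} with $u=\G(y)$. Then $\Gamma y$ is continuous, and for $y,z\in C([0,h];K)$ and $t\le h$,
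\[
\|\Gamma y(t)-y_0\|\le\|S(t)y_0-y_0\|+h(B+D),\qquad
\|\Gamma y(t)-\Gamma z(t)\|\le hL\max_{[0,h]}\|y-z\|.
\]
For every small $h$, the map $\Gamma$ is therefore a contraction of $C([0,h];K)$ into itself, and it has exactly one fixed point. This gives existence. It also gives uniqueness near $t=0$, since every solution stays in $K$ for a short time.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By the semigroup property, solutions can be restarted and concatenated. Assumption (A) is preserved by time shifts, so Proposition \ref{local} applies at any initial time.

Two solutions starting from $y_0$ coincide wherever both are defined. Otherwise, let $t_0$ be the infimum of the times at which they differ. They agree at $t_0$ by continuity, and hence slightly beyond $t_0$ by Proposition \ref{local}, a contradiction.

The union of all solutions starting from $y_0$ thus defines a solution $y$ on $[0,T)$, where $T>0$ is the supremum of their existence times. Suppose that $T<\infty$. By Proposition \ref{apriori} and (G1), $u+d$ is essentially bounded on $(0,T)$. Formula \eqref{duhamel} then extends $y$ continuously to $[0,T]$, and Proposition \ref{local}, applied at $y(T)$, extends it beyond $T$. This is impossible, so $T=\infty$. Finally, Proposition \ref{apriori} gives \eqref{decay} with $M_\lambda=\sqrt\mu=c^{-1/2}$.
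\end{proof}

\section{Concluding Remarks and Perspectives}\label{S6}

The proof exchanges a small part of the decay rate for a feedback with a single singular point. At that point, stability already implies uniqueness, so no theory of differential inclusions is required.

The theorem asserts the existence of a stabilizing state feedback, and \eqref{law} is not the feedback used in \cite{CGP}. The sign law has two further features, which are not part of the theorem and which we do not claim for \eqref{law}. Its monotonicity gives a global Lipschitz estimate for the solution in terms of the data. It also depends only on $P_Ny$ and $\chi_\omega y$, whereas ours uses the number $\|y\|$ as well. Finally, Proposition \ref{const} does not decide whether $M_\lambda=1$ is possible at the single rate $\lambda=\lambda_*$.

\appendix

\section{The Constant in the Decay Estimate}\label{AA}

Part (i) below uses the classical compactness argument for a large proportional damping on $\omega$. See \cite{BLT} for stabilization under a related thinness condition on $\Omega\setminus\omega$.

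\begin{proof}[Proof of Proposition \ref{const}]
(i) Take $\mu=1$ in Section \ref{S4}, so that $V(y)=\|y\|^2$ and $\sigma(y)=\chi_\omega y$. Choose $\varepsilon>0$ with $\lambda+\varepsilon<\lambda_*$. It suffices to prove \eqref{key} for some $\gamma>0$, since the rest of the proof then gives $M_\lambda=\sqrt\mu=1$. If there is no such $\gamma$, there are $v^k\in H_0^1(\Omega)$ with
\[
\|v^k\|=1,\qquad\|\nabla v^k\|^2+k\|\chi_\omega v^k\|^2<\lambda+\varepsilon,\qquad k\ge1.
\]
By Rellich's theorem, a subsequence converges weakly in $H_0^1(\Omega)$ and strongly in $\LL$. Its limit $v$ satisfies $\|v\|=1$, $\chi_\omega v=0$ and $\|\nabla v\|^2\le\lambda+\varepsilon<\lambda_*$, a contradiction.

(ii) Choose $v\in H_0^1(\Omega)$ with $\|v\|=1$, $\chi_\omega v=0$ and $\|\nabla v\|^2<\lambda$, and let $y_0=v$. The function $f=\chi_\omega(u+d)$ is orthogonal to $v$, so \eqref{duhamel} gives
\[
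(y(t),v)=(S(t)v,v)+\int_0^t\big(f(s),S(t-s)v-v\big)\,ds.
\]
From $(1-e^{-x})^2\le1-e^{-x}\le x$ for $x\ge0$, we obtain $(S(t)v,v)\ge1-t\|\nabla v\|^2$ and $\|S(t)v-v\|^2\le t\|\nabla v\|^2$. The integral is therefore bounded in absolute value by $t\|\nabla v\|\,\|f\|_{L^2(0,t;\LL)}=o(t)$. For small $t>0$ it follows that
\[
\|y(t)\|\ge(y(t),v)\ge1-t\|\nabla v\|^2-o(t)>e^{-\lambda t}.
\]

(iii) Fix $v\in C_c^\infty(\Omega\setminus\overline\omega)$ with $\|v\|=1$, and let $y_0=v$. Whatever the control, $\frac{d}{dt}(y,v)=(y,\Delta v)$. If \eqref{decay} holds, then
\[
1=-\int_0^\infty(y(t),\Delta v)\,dt\le\frac{M_\lambda\|\Delta v\|}{\lambda}.
\]
So we may take $\kappa=1/\|\Delta v\|$.
\end{proof}

\section{Generalized Solutions}\label{AB}

A \emph{strong solution} on $[0,T]$ is an absolutely continuous function $y:[0,T]\to\LL$ such that, for almost every $t$, we have $y(t)\in H^2(\Omega)\cap H_0^1(\Omega)$ and $y'-\Delta y-\chi_\omega d\in\chi_\omega\G(y)$. Following \cite{CGP}, a \emph{generalized solution} is a uniform limit on $[0,T]$ of strong solutions $y^k$ whose disturbances $d^k$ tend to $d$ in $L^1(0,T;\LL)$.

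\begin{prop}
Assume {\rm(A)} and let $T>0$. For the feedback \eqref{law}, the weak solution is the only generalized solution on $[0,T]$ with initial value $y_0$.
\end{prop}

\begin{proof}
Let $y$ be the weak solution on $[0,\infty)$, and choose $t_k\downarrow0$ with $y(t_k)\in H_0^1(\Omega)$. The linear heat equation with initial value in $H_0^1(\Omega)$ and source in $L^2(0,T;\LL)$ has its solution in $H^1(0,T;\LL)\cap L^2(0,T;H^2(\Omega)\cap H^1_0(\Omega))$; see \cite[Section 7.1.3]{E}. Hence $y(t_k+\cdot)$ is a strong solution for the disturbance $d(t_k+\cdot)$. These translates converge to $y$ uniformly on $[0,T]$ and to $d$ in $L^1(0,T;\LL)$, respectively. So $y$ is a generalized solution.

Conversely, let $y$ be a generalized solution with $y(0)=y_0$, and put $u^k=(y^k)'-\Delta y^k-\chi_\omega d^k$. Since $\chi_\omega\G(v)\subset\G(v)$ for every $v$, we have $u^k=\chi_\omega u^k\in\G(y^k)$ almost everywhere. By (G1), a subsequence of $(u^k)$ converges weakly in $L^2(0,T;\LL)$ to some $u$, and \eqref{duhamel} passes to the limit.

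At almost every time at which $y(t)\ne0$, property (G3) gives $u^k(t)\to\G(y(t))$. By bounded convergence, $u=\G(y)$ almost everywhere on this set. At almost every time at which $y(t)=0$, property (G1) gives
\[
\|u^k(t)\|\le D+\gamma\mu\max_{[0,T]}\|y^k-y\|.
\]
Closed convex sets are weakly closed, so $\|u(t)\|\le D$ almost everywhere on this second set. Thus $u(t)\in\G(y(t))$ for almost every $t$, and $y$ is the weak solution.
\end{proof}

\end{document}
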